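# FROM COLUMN MARGINS TO EXACT PROJECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Terminal labels for two families of permutations, composed in both orders, determine the families up to a common centralizer. Anonymous (2027) prove this and extend it to the row-wise projections of stochastic learners whose terminal target probabilities exceed one half. We give a shorter, self-contained proof of both statements at full strength. The stochastic statement follows from one linear inequality: once the columns of the first kernel are weighted by the margins of the second, every row favors the intermediate state that leads to its target. The weights cancel in a product over the rows. The proof needs no change of coordinates, bilinear estimate, or cycle decomposition. It also shows that a single composition order yields consistent hard factors at confidence above one half, provided kernels are rounded by optimal assignment.

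## 1 INTRODUCTION

Two noisy updates act on a bit. The first turns 0 into 1 with probability $3/5$ and leaves 1 alone. The second turns 1 into 0 with probability $2/5$ and leaves 0 alone. Run in this order, they return either input with probability at least $3/5$, although the likeliest intermediate state is always 1. The explanation is that the intermediate states are unequally useful. The second update preserves 0 with margin $1/2$ above one half, but preserves 1 with margin only $1/10$. Weighted by these margins, the first update's row $(2/5,3/5)$ becomes $(1/5,3/50)$, and the identity is visible again.

This weighting is enough to prove the main identification result of *From Trace Invariance to Certified Execution* (Anonymous, 2027), which we call the source paper. That result has a deterministic part, their Theorem 7, and a stochastic extension, their Theorem 8. The deterministic part is elementary, and we shorten its proof by separating variables. The difficulty lies in the extension, because row-wise argmax does not in general respect matrix multiplication.

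Our argument has three steps: **count, weight, and cancel**. Counting large entries, as in the source paper, rounds the second kernel. Weighting by its margins exposes the complementary permutation in the first kernel. Multiplying over the rows cancels the weights. These steps form the only lemma of the proof, and no external result is used.

## 2 THE ROUNDED OBJECT: MAJORITIES AND ASSIGNMENTS

Let $X$ be a finite labeled state set of size $R\ge2$, with permutation group $\mathrm{Sym}(X)$. Maps compose from right to left. A *kernel* is a row-stochastic matrix indexed by $X$. Kernels act on row vectors, so $PQ$ runs $P$ first.

A permutation $m$ is the *majority permutation* of a kernel $M$ if $M[x,m(x)]>1/2$ for all $x$. In that case $m(x)$ is the unique argmax of row $x$. An *optimal assignment* of $M$ is a permutation $\sigma$ maximizing

$$W_M(\sigma)=\prod_{x\in X}M[x,\sigma(x)].$$

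A majority permutation maximizes each factor separately, so it is the unique optimal assignment.

The true primitives are nonempty families $\{A_s\}_{s\in S}$ and $\{B_t\}_{t\in T}$ in $\mathrm{Sym}(X)$. Set

$$\mathcal Z=\{C\in\mathrm{Sym}(X): CA_sB_t=A_sB_tC\ \text{ for all } s,t\}.$$

As in the source paper, trusted resets place the system exactly in any chosen state. They make compositions observable from every $x$, and projection leaves them unchanged.

## 3 WHY TERMINAL MAJORITIES DETERMINE THE FACTORS

### 3.1 Exact labels separate the two families

**Theorem 1** (Identification; Anonymous, 2027, Theorem 7)**.** *Let $U_s,V_t:X\to X$ be arbitrary maps.*

**One order.** *The equations $V_tU_s=B_tA_s$ hold for all $s,t$ iff there is $C\in\mathrm{Sym}(X)$ with*

$$U_s=CA_s,\qquad V_t=B_tC^{-1}\qquad\text{for all } s,t. \tag{1}$$

**Both orders.** *Such a solution also satisfies $U_sV_t=A_sB_t$ for all $s,t$ iff $C\in\mathcal Z$. In particular, the true primitives are the only solution for both orders iff $\mathcal Z=\{\mathrm{id}\}$.*

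*Proof.* Two self-maps of a finite set whose composition is bijective are both bijective. Under either condition, therefore, all candidates are permutations, and the one-order equations can be written as

$$U_sA_s^{-1}=V_t^{-1}B_t\qquad\text{for all }s,t.$$

The left side does not involve $t$, and the right side does not involve $s$. So the equations say exactly that all these permutations equal a single $C$, which is (1). Then $U_sV_t=CA_sB_tC^{-1}$, and this equals $A_sB_t$ for all $s,t$ iff $C\in\mathcal Z$. Different $C$ give different solutions, since $C=U_sA_s^{-1}$. □

### 3.2 Margins reduce confident labels to exact labels

**Theorem 2** (Projection; Anonymous, 2027, Theorem 8)**.** *Let $P_s,Q_t$ be kernels and let $0\le\varepsilon<1/2$. Suppose that, for all $x,s,t$,*

$$(P_sQ_t)[x,B_tA_s(x)]\ge1-\varepsilon, \tag{2}$$

$$(Q_tP_s)[x,A_sB_t(x)]\ge1-\varepsilon. \tag{3}$$

*Then every row of every $P_s$ and $Q_t$ has a unique argmax. The resulting maps $U_s,V_t$ are permutations of the form (1) with $C\in\mathcal Z$. When $\mathcal Z=\{\mathrm{id}\}$, they are the true primitives, and projected execution is exact on all finite words.*

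The proof applies the following lemma once to each order. The lemma assumes nothing about the individual kernels.

**Lemma 3** (Margin weighting)**.** *Let $P,Q$ be kernels such that $PQ$ has a majority permutation $f$. Then $Q$ has a majority permutation $q$, and $c=q^{-1}f$ is the unique optimal assignment of $P$.*

*Proof.* **Count.** Every column of $PQ$ has an entry above $1/2$. That entry is a weighted average of the same column of $Q$, so every column of $Q$ has an entry above $1/2$. A row holds at most one such entry and $Q$ is square, so these entries form a majority permutation $q$.

**Weight.** Write the majority entry in row $y$ of $Q$ as $\frac12+w_y$, with $w_y>0$. The other entries of that row are at most $\frac12-w_y$. Column $f(x)$ has its majority entry in row $c(x)$. Averaging this column against row $x$ of $P$ gives

$$0<(PQ)[x,f(x)]-\tfrac12\ \le\ P[x,c(x)]\,w_{c(x)}-\sum_{y\ne c(x)}P[x,y]\,w_y. \tag{4}$$

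**Cancel.** By (4), $0\le P[x,y]\,w_y<P[x,c(x)]\,w_{c(x)}$ whenever $y\ne c(x)$. Given a permutation $\sigma\ne c$, compare the terms at $\sigma(x)$ and $c(x)$ and multiply over $x$:

$$W_P(\sigma)\prod_yw_y\ <\ W_P(c)\prod_yw_y.$$

Hence $W_P(\sigma)<W_P(c)$. □

*Proof of theorem 2.* Lemma 3, applied to $P_sQ_t$ and to $Q_tP_s$, shows that $Q_t$ and $P_s$ have majority permutations $V_t$ and $U_s$. These are their unique row-wise argmax maps. They are also their optimal assignments, so the same two applications give

$$U_s=V_t^{-1}B_tA_s,\qquad V_t=U_s^{-1}A_sB_t\qquad\text{for all }s,t.$$

Theorem 1 now yields (1) with $C\in\mathcal Z$. If $\mathcal Z$ is trivial, then $U_s=A_s$ and $V_t=B_t$. Every projected primitive and every reset is then exact, and so is every finite composition of them. □

## 4 WHAT ONE ORDER ALREADY RECOVERS

Lemma 3 concerns a single product, so it remains informative when the reverse order is never observed.

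**Corollary 4** (One-order rounding)**.** *Assume only (2), with $0\le\varepsilon<1/2$. Then the kernels $P_s,Q_t$ have unique optimal assignments $U_s,V_t$, and these satisfy (1) for some $C\in\mathrm{Sym}(X)$. Moreover, for all $x,s,t$,*

$$Q_t[x,V_t(x)]\ge1-\varepsilon,\qquad P_s[x,U_s(x)]\ge\frac{1-2\varepsilon}{1-\varepsilon}. \tag{5}$$

**Why the rounding rule matters.** For $\varepsilon<1/3$, both bounds in (5) exceed one half, so assignment and row-wise argmax agree. This recovers Lemma 20 of the source paper. Their threshold $1/3$ is sharp for row-wise argmax from one order, whereas assignment works for every $\varepsilon<1/2$. Appendix A gives the proof of the corollary and the boundary examples. Theorems 1 and 2 use neither.

## 5 RELATED WORK

**The earlier proof.** Theorems 1 and 2 are due to Anonymous (2027), whose proofs are the only earlier ones we know. Our proof of theorem 1 condenses their algebra. The counting step and the plan of reducing theorem 2 to theorem 1 are also theirs.

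What we replace is their Lemma 21, which shows that majority permutations compose when the product has one. It first relabels the intermediate and output states by permutation matrices, so that the two factors have diagonal majorities $a_i$ and $b_i$. It then bounds the off-diagonal entries of the relabeled product by

$$a_i(1-b_i)+(1-a_i)b_j<\tfrac12+\tfrac12(b_j-b_i),$$

and derives a strict increase of $b$ around any nontrivial cycle of a residual permutation. Lemma 3 stays in the original coordinates, uses one family of margins, and needs no majority hypothesis on $P$. Inequality (4) is a termwise bound on a matrix product, and cancellation takes the place of the cycle argument.

The nearest precursor of (4) is the estimate in their Lemma 20, which uses a common worst-case error for all rows and stops at $\varepsilon<1/3$. Keeping each row's own margin allows one inequality to give both lemmas, as well as the one-order guarantee up to $1/2$.

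**Diagonal scaling and assignment.** Certifying an optimal assignment by column weights is classical. After taking logarithms, it is the dual certificate of the Hungarian method (Kuhn, 1955). The multiplicative form underlies scaling methods for linear systems (Olschowka & Neumaier, 1996; Duff & Koster, 2001; Hook et al., 2019). Sharify et al. (2011, Section 3.3) explicitly use the invariance of ratios of permutation weights under diagonal scaling. Weighted dominance of the kind in (4) characterizes nonsingular H-matrices, which go back to Ostrowski (1937). Our contribution is the observation that terminal confidence supplies such weights, namely the margins of the second kernel.

**Discretizing learned operators.** Assignment is an established way to turn learned scores into permutations (Mena et al., 2018). Rodionov & Prokhorenkova (2025) and Papazov et al. (2026) obtain discrete machines from trained models and verify them against a target algorithm. Theorem 2 instead deduces correctness from the terminal probabilities of two-step compositions.

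## 6 LIMITATIONS AND CONCLUSION

We retain the hypotheses of the source theorems: finitely many labeled states, permutation targets, trusted resets, and observations at every state and pair. Nothing here shows that training attains the required confidence. With one order, assignment recovers the primitives only up to the permutation $C$, an ambiguity that theorem 1 shows to be unavoidable.

Under these hypotheses, exact projection has a short explanation. A confident product determines the optimal assignment of its first factor and gives its second factor a majority permutation. When both orders are observed, each kernel plays both roles, so its row-wise argmax satisfies the exact composition equations.

## A REMAINING PROOFS

### A.1 One-order rounding

*Proof of corollary 4.* Apply lemma 3 to $P_sQ_t$. The kernel $Q_t$ has a majority permutation $V_t$, which is its unique optimal assignment. The kernel $P_s$ has the unique optimal assignment $U_s=V_t^{-1}B_tA_s$. Each assignment depends only on its own kernel, so $V_tU_s=B_tA_s$ holds simultaneously for all $s,t$. Theorem 1 gives (1).

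By (2), each column of $Q_t$ has a weighted average of at least $1-\varepsilon$. Its largest entry is its majority entry, which proves the first bound in (5). Thus $\frac12-\varepsilon\le w_y\le\frac12$ for every $y$. With $a=P_s[x,U_s(x)]$, inequalities (2) and (4) give

$$\tfrac12-\varepsilon\ \le\ \tfrac a2-(1-a)\left(\tfrac12-\varepsilon\right).$$

This rearranges to $a(1-\varepsilon)\ge1-2\varepsilon$, the second bound. □

### A.2 Boundary examples

**Row-wise argmax can fail where assignment succeeds.** The opening example, a perturbation of the source paper's example at $\varepsilon=1/3$, is

$$P=\begin{pmatrix}2/5&3/5\\0&1\end{pmatrix},\qquad Q=\begin{pmatrix}1&0\\2/5&3/5\end{pmatrix},\qquad PQ=\begin{pmatrix}16/25&9/25\\2/5&3/5\end{pmatrix}.$$

It satisfies (2) with identity target and $\varepsilon=2/5$. The row-wise argmax of $P$ is constant. Its optimal assignment is the identity, which has weight $2/5$ against weight $0$ for the swap.

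**The threshold is sharp.** As in the source paper, take two states and let every kernel entry be $1/2$. Both (2) and (3) hold with $\varepsilon=1/2$, but all row entries tie and all assignments tie. So neither theorem 2 nor corollary 4 extends to $\varepsilon=1/2$.
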